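# Optimal Randomized Algorithms for Dynamic Multi-Period Routing on the Line and in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Dynamic Multi-Period Routing Problem (DMPRP), every customer must be visited in the period of its arrival or in the next one. The period is chosen online, and the goal is to minimize the total length of the tours. Hiller, Krumke, Saliba and Tuchscherer found the optimal randomized competitive ratio on the real line for two periods and proved an upper bound of 7/5 for three. They asked about longer horizons, and whether an algorithm that splits customer sets can beat 3/2 in the Euclidean plane.

We answer both questions for the oblivious adversary. On the real line we characterize the optimal ratio $\rho_T$ for every number $T\ge2$ of periods as the supremum of an explicit rational function, and we give an algorithm that attains it. Without a bound on the horizon, the optimal ratio is $\rho_\infty=\lim\rho_T$, where $1.2134<\rho_\infty<1.2140$. The previous upper bound was 3/2. In the Euclidean plane the optimal ratio is exactly 3/2 for every $T\ge 2$, even if splitting is allowed.

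## 1 Introduction

An online algorithm has to commit to decisions before it has seen the whole input. In many routing applications this commitment concerns only the day of a visit, and the tour of each day can be optimized afterwards. Think of a carrier that promises to deliver today or tomorrow. Including a remote customer today lengthens today's tour. Postponing that customer pays off only if tomorrow's orders, which are not yet known, lead the vehicle in the same direction.

The *Dynamic Multi-Period Routing Problem* (DMPRP) of Angelelli, Savelsbergh and Speranza [1, 2] isolates this trade-off. We determine its randomized competitive ratio on the real line and in the Euclidean plane for any number $T$ of periods.

| space | periods | previous lb | previous ub | optimal ratio (this paper) |
|---|---|---|---|---|
| line | $T=2$ | $(1+\sqrt2)/2$ [8] | $(1+\sqrt2)/2$ [8] | $\rho_2=(1+\sqrt2)/2$, as known |
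| line | $T=3$ | $(1+\sqrt2)/2$ [8] | $7/5$ [8] | $\rho_3\in(1.2088,\,1.2140)$ |
| line | unbounded | $(1+\sqrt2)/2$ [8] | $3/2$ [2] | $\rho_\infty\in(1.2134,\,1.2140)$ |
| plane | $T=2$ | $5/4$ [8] | $3/2$ [1, 8] | $3/2$ |
| plane | unbounded | $5/4$ [8] | $2$ [1] | $3/2$ |

Table 1: Lower bounds (lb) and upper bounds (ub) for randomized algorithms against the oblivious adversary. Splitting is allowed.

**Related work** Angelelli et al. [1] showed that always serving at once and always postponing are both 2-competitive. Their deterministic algorithm SMART has the optimal deterministic ratio $\sqrt2$ for two periods on the nonnegative line, and ratio 3/2 there for arbitrary horizons [2]. Heinz et al. [7] studied the more general problem of assigning target dates online. Krumke and Zeck [9] considered the DMPRP with two classes of customers.

The work closest to ours is that of Hiller, Krumke, Saliba and Tuchscherer [8]. On the line, their randomized algorithm RSMART has the optimal ratio $(1+\sqrt2)/2\approx1.2071$ for two periods, and another version of it is 7/5-competitive for three. In the plane they proved a lower bound of 5/4 in general, and of 3/2 for algorithms that keep the customers arriving in one period together. They left open the analysis for arbitrary horizons and the power of splitting.

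On the nonnegative line, the DMPRP is a special case of line aggregation with deadlines, in which time windows are arbitrary. The optimal ratio for that problem is 4 for deterministic algorithms [3] and $e$ for randomized ones [10]. These upper bounds are weaker than those already known for the DMPRP.

**Our results** For the real line we define numbers $\rho_T$ by the explicit formula (2). We prove that no randomized algorithm for $T$ periods has a ratio below $\rho_T$ (Theorem 3.1), and that a new algorithm RSLACK attains this ratio (Theorem 4.5). The algorithm has one parameter, the target ratio. With parameter $\rho_\infty=\lim\rho_T$ it needs no information about the horizon and is optimal for unbounded horizons. The numerical bounds of Table 1 are proved in Proposition 4.2. In particular, the two-period ratio cannot be maintained for three periods, but the loss stays below 0.007 for all $T$.

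For the Euclidean plane we prove a lower bound of 3/2 for all randomized algorithms, already for two periods (Theorem 3.3). This answers the splitting question of [8] in the negative. A non-splitting algorithm with one random bit is 3/2-competitive for every horizon in every metric space (Theorem 4.6).

Section 2 fixes the model and notation. Section 3 contains the lower bounds and Section 4 the matching algorithms.

## 2 Problem definition and preliminaries

Let $M$ be a metric space with a depot $o$. For a finite set $S$ of customers, let $L(S)$ be the length of a shortest closed tour through $o$ and $S$. The function $L$ is monotone and subadditive.

An instance of DMPRP($M$) with $T\ge2$ periods is a sequence $\sigma=(X_0,X_1,\dots,X_T)$ of finite customer sets.

- The set $X_0$ is known at the start and must be served in period 1.
- For $1\le t<T$, the set $X_t$ is revealed at the beginning of period $t$. Each of its customers must be served in period $t$ or $t+1$.
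- The set $X_T$ is revealed in period $T$ and must be served in that period.

In [8] these sets are called $C_1$, $C_{t|t+1}$ and $C_T$. If $S_t$ is the set served in period $t$, the cost is $\sum_t L(S_t)$. An algorithm is *non-splitting* if it serves each $X_t$ within a single period.

### 2.1 Online algorithms and competitive analysis

We write $\mathrm{OPT}(\sigma)$ for the optimal offline cost. A randomized online algorithm ALG is *$c$-competitive* if $\mathbb E[\mathrm{ALG}(\sigma)]\le c\,\mathrm{OPT}(\sigma)$ for every fixed instance $\sigma$. Thus the adversary is oblivious throughout the paper. The *competitive ratio* is the infimum of all such $c$. We use the following standard tool, see [5].

**Theorem 2.1 (Yao's Principle)** *Suppose that a finitely supported distribution on instances satisfies $\mathbb E[\mathrm{ALG}]\ge c\,\mathbb E[\mathrm{OPT}]>0$ for every deterministic online algorithm ALG. Then every randomized online algorithm has competitive ratio at least $c$.*

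### 2.2 The DMPRP on the real line

We use two reductions from [8, Section 2.2]. First, with the depot at the origin, the length of a tour is the sum of the lengths for the two half-lines. Running a $c$-competitive algorithm for $\mathbb R^+$ on each side is therefore $c$-competitive on $\mathbb R$. Second, on $\mathbb R^+$ we may replace $X_t$ by its farthest customer $x_t$, with $x_t=0$ if $X_t$ is empty. The other customers can be served together with $x_t$ at no cost.

We thus write $\sigma=(x_0,\dots,x_T)$, and we halve all costs on the line. Put $w_t=\min\{x_{t-1},x_t\}$. A solution costs

$$\sum_{t=0}^T x_t-\sum_{t\in J}w_t, \tag{1}$$

where $J$ is the set of periods $t$ in which both $x_{t-1}$ and $x_t$ are served.

We now define the ratios that will turn out to be optimal. Let $n=T-1$. For $0<x_0<x_1<\dots<x_n$, set $P_0=1$ and, for $1\le t\le n$,

$$P_t=\prod_{i=1}^t\Big(1-\frac{x_{i-1}}{x_i}\Big),\qquad e_t=x_{t-1}-x_{t-2}+\dots+(-1)^{t-1}x_0>0.$$

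Define

$$N(x)=x_0+\sum_{t=1}^nP_{t-1}x_t,\qquad D(x)=N(x)-\sum_{t=1}^nP_te_t,\qquad \rho_T=\sup_{0<x_0<\dots<x_n}\frac{N(x)}{D(x)}. \tag{2}$$

The proof of Theorem 3.1 shows that $D(x)>0$, so $\rho_T>1$. Finally, let $\rho_\infty=\sup_T\rho_T$.

## 3 Lower bounds for randomized algorithms

Our bound for the line iterates the two-period construction of [8, Theorem 3.1]. Customers move away from the depot until, at a random time, the last position is repeated.

**Theorem 3.1** *For every $T\ge2$, every randomized online algorithm for DMPRP($\mathbb R^+$) with $T$ periods has competitive ratio at least $\rho_T$.*

*Proof.* Fix $0<x_0<\dots<x_n$ with $n=T-1$. For $1\le t\le n$, present

$$\sigma_t=(x_0,\dots,x_t,x_t,0,\dots,0)$$

with probability $P_{t-1}-P_t$. With the remaining probability $P_n$, present $\sigma_*=(x_0,\dots,x_n,0)$. We call the second occurrence of $x_t$ in $\sigma_t$ the *copy*, and all other nonzero entries *originals*.

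For $t\geq 1$ the original $x_t$ appears with probability $P_{t-1}$. The expected sum of the originals is therefore $N(x)$. Given that the original $x_t$ appears, its copy follows with probability $x_{t-1}/x_t$.

Fix a deterministic algorithm. Let $I\subseteq\{1,\dots,n\}$ be the set of those $t$ for which it serves $x_t$ in period $t$ after seeing $x_0,\dots,x_t$. By (1), its cost is at least the sum of the originals, corrected as follows:

- subtract $x_{t-1}$ for each $t\in I$ whose original appears;
- add $x_t$ if the instance is $\sigma_t$ with $t\in I$, since the copy then cannot be served with its original.

For each $t\in I$ the expected correction is $P_{t-1}\big(-x_{t-1}+\frac{x_{t-1}}{x_t}x_t\big)=0$. Hence $\mathbb E[\mathrm{ALG}]\ge N(x)$.

Let $H_t=x_t+x_{t-2}+x_{t-4}+\cdots$. Pairing consecutive customers, starting from the last nonzero one, gives $\mathrm{OPT}(\sigma_t)\le H_{t-1}+x_t$ and $\mathrm{OPT}(\sigma_*)\le H_n$. Since $H_{t-1}+x_t=H_t+e_t$, we obtain

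$$\mathbb E[\mathrm{OPT}]\le\sum_{t=1}^n\Big(P_{t-1}(H_{t-1}+x_t)-P_t(H_t+e_t)\Big)+P_nH_n=D(x).$$

Apply Yao's Principle and take the supremum over $x$. □

We turn to the plane. As in [1, 8], we place customers densely on curves that are close to each other. Our curves are two concentric circles. Informally, a tour passes either every angle an odd number of times or every angle an even number of times. If it must follow both circles on a finely scattered half of the angles, and one circle elsewhere, it pays for two full rounds in either case.

Let $k\ge2$ be an integer, $m=k^6$ and $\eta=k^{-5}$. For each *position* $j\in\mathbb Z_m$, let $p_j$ and $p'_j$ be the points at angle $2\pi j/m$ on concentric circles of radius $1$ and $1+\eta$, respectively. The circles are placed so that $p_0$ is the depot. Let $B$ be the set of these $2m$ points.

Starting at position 0, divide the positions into $k^2$ *sectors* of $k^4$ consecutive positions. Divide each sector into $k^2$ *blocks* of $k^2$ consecutive positions. Let $A$ consist of the points $p_j$ for which $j$ is the first position of a sector.

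Consider a set $S\subseteq B$ with $p_0\in S$ and $|S|\ge3$, and fix an optimal tour, viewed as a cycle with vertex set $S$. An edge is *short* if its length is at most $1/k$, and *long* otherwise. *Gap $j$* is the angular interval between positions $j$ and $j+1$. A short edge *covers* the gaps on the shorter arc between the positions of its endpoints. Let $\nu_S(j)$ be the number of short edges covering gap $j$, and let $\mu_S(j)=|S\cap\{p_j,p_j'\}|$. All constants hidden in $O(\cdot)$ are absolute.

**Lemma 3.2** *Every such set $S$ has the following properties.*

1. *$L(S)\ge\frac{2\pi}{m}\sum_j\nu_S(j)-O(k^{-2})$.*
2. *$\nu_S(j)\ge\mu_S(j)$ for all but $O(k^5)$ positions $j$.*
3. *In all but $O(k)$ sectors, the parity of $\nu_S(j)$ is constant on the sector.*
4. *If $A\subseteq S$, then $\nu_S(j)\ge1$ for all but $O(k^5)$ positions $j$.*

*Proof.* Traversing both circles shows that $L(S)\le 2\pi(2+\eta)+2\eta<13$. In particular, there are at most $13k$ long edges.

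1. An edge whose endpoints differ in angle by $\varphi\in[0,\pi]$ has length at least $2\sin(\varphi/2)$. For a short edge this gives $\varphi=O(1/k)$, so $\varphi$ is at most $1+O(k^{-2})$ times its length. The angles of the short edges sum to $\frac{2\pi}{m}\sum_j\nu_S(j)$, and the claim follows.

2. Delete all edges of length at least $\eta$. At most $13k^5+1$ components remain. Each lies on a single circle and has only short edges. Call a vertex at position $j$ *bad* if no edge of its component covers gap $j$. A component has at most one bad vertex. Indeed, if it had bad vertices at positions $i\ne j$, then gaps $i$ and $j$ would cut the positions into two arcs, each containing one of these vertices, and no edge of the component would join the arcs. So at most $13k^5+1$ positions carry a bad vertex. At any other position $j$, the $\mu_S(j)$ vertices lie in different components, and each of these components covers gap $j$.

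3. A short edge covers exactly one of the gaps $j-1$ and $j$ if and only if it has exactly one endpoint at position $j$. Hence $\nu_S(j)-\nu_S(j-1)$ has the parity of the number of endpoints of short edges at position $j$. All degrees in the tour are even, so this number is even unless a long edge ends at position $j$. That happens in at most $26k$ sectors.

4. Suppose that $r\ge2$ sectors contain a position $j$ with $\nu_S(j)=0$, and choose one such gap for each of them. The chosen gaps cut the positions into $r$ arcs, and no short edge joins different arcs. The arc ending at a chosen position $j$ contains the first position of the sector of $j$, and hence a point of $A$. The short edges thus form at least $r$ components, so $r\le13k+1$. Each sector has $k^4$ positions. □

**Theorem 3.3** *For every $T\ge2$, every randomized online algorithm for DMPRP($\mathbb R^2$) with $T$ periods, splitting or not, has competitive ratio at least $3/2$.*

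*Proof.* For each block choose one of the two circles, independently and uniformly at random. Let $Y$ contain, for every position, the point on the circle chosen for its block. The instance is $X_0=A$, $X_1=B$, $X_2=Y$, and all later sets are empty.

An offline solution serves $A\cup(B\setminus Y)$ in period 1 and $Y$ in period 2. Each of these sets can be visited by going around once, following the appropriate circle in each block and touching the inner circle at the first position of every block. This takes length at most $2\pi(1+\eta)+2k^4\eta$. Therefore

$$\mathrm{OPT}\le4\pi+O(1/k). \tag{3}$$

Fix a deterministic online algorithm, and let $S$ be the set of locations it serves in period 1. Then $A\subseteq S\subseteq B$, and $S$ does not depend on $Y$. Let $f$ be the fraction of positions with $\mu_S(j)=2$. Parts 1, 2 and 4 of Lemma 3.2 give

$$L(S)\ge2\pi(1+f)-O(1/k). \tag{4}$$

By subadditivity, the later periods together cost at least $L(R)$, where $R=(B\setminus S)\cup Y\cup\{p_0\}$.

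Put $\tau_j=1$ if $\mu_S(j)=2$, and $\tau_j=2$ otherwise. Put $\xi_j=0$ if $\mu_S(j)\ne1$. If $\mu_S(j)=1$, put $\xi_j=1$ when the point of $Y$ at position $j$ lies in $S$, and $\xi_j=-1$ when it does not. We always have $\mu_R(j)\ge1$. Moreover, $\mu_R(j)=2$ whenever $\mu_S(j)=0$ or $\xi_j=1$. At every position with $\nu_R(j)\ge\mu_R(j)$, it follows that

$$\nu_R(j)\ge\begin{cases}\tau_j&\text{if $\nu_R(j)$ is even,}\\ \tau_j+\xi_j&\text{if $\nu_R(j)$ is odd.}\end{cases}$$

Both right-hand sides are at most 3. For a sector $Q$, let $Z_Q=\sum_{j\in Q}\xi_j$. Parts 2 and 3 of Lemma 3.2 now yield

$$\sum_j\nu_R(j)\ge(2-f)m-\sum_Q|Z_Q|-O(k^5).$$

The contributions of the $k^2$ blocks of $Q$ to $Z_Q$ are independent. Each has mean zero and absolute value at most $k^2$. Hence $\mathbb E|Z_Q|\le(\mathbb E Z_Q^2)^{1/2}\le k^3$. Summing over the $k^2$ sectors and using part 1 of the lemma, we get

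$$\mathbb E[L(R)]\ge2\pi(2-f)-O(1/k). \tag{5}$$

By (4) and (5), the expected online cost is at least $6\pi-O(1/k)$. Compare with (3), apply Yao's Principle, and let $k\to\infty$. □

## 4 Randomized algorithms

Both of our algorithms declare some periods *active*. In an active period, and in the last period, they serve all pending customers. In every other period they serve only the customers that cannot be postponed. Two consecutive periods are never both active.

### 4.1 Randomized algorithms for the real line

RSMART [8] bases each decision on the ratio of two tour lengths. Our algorithm also remembers its *slack*, the amount by which its expected cost so far lies below $c$ times the offline cost. It activates a period with the largest probability that it could afford if the current customer were repeated and the input then ended. Comparing with offline costs of prefixes is the standard work function method [5], and guarding against a worst-case ending is in the spirit of threat-based strategies [6].

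Throughout this subsection, $c>1$ and $\gamma=c-1$.

> **Algorithm RSLACK$_c$**
>
> Set $u_0=v_0=q_0=\gamma$. Declare a dummy period 0, in which nothing is served, active with probability $q_0$.
>
> In a period $t\geq1$ that is not the last, let $b_t=\min\{1,x_{t-1}/x_t\}$, with $b_t=1$ if $x_t=0$. Compute
> $$q_t=\min\Big\{1-q_{t-1},\ \frac{\gamma+b_tu_{t-1}}{1-b_t}\Big\},$$
> $$u_t=\gamma+b_t(q_t+v_{t-1}-c),\qquad v_t=\gamma+b_t(q_t+u_{t-1}),$$
> where the fraction is $+\infty$ if $b_t=1$. If period $t-1$ was active, period $t$ is inactive. Otherwise, period $t$ is active with probability $q_t/(1-q_{t-1})$.

We call $z_t=(u_t,v_t)$ the *state*. If the second term attains the minimum, then $v_t=q_t$ and $z_t=G_{b_t}(z_{t-1})$, where for $b\in[0,1)$

$$G_b(u,v)=\big(v'-b(c+u-v),\ v'\big),\qquad v'=\frac{\gamma+bu}{1-b}=\gamma+\frac{b(\gamma+u)}{1-b}. \tag{6}$$

We first study these maps alone. Define

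$$K_0=\{(u,v):u\ge0\},\qquad K_j=\{z\in K_0: G_b(z)\in K_{j-1}\text{ for all }b\in[0,1)\}.$$

Thus $K_j$ consists of the states whose first coordinate is nonnegative after any sequence of at most $j$ such maps, and $K_0\supseteq K_1\supseteq\cdots$. Each $G_b$ is affine, and its linear part

$$\begin{pmatrix}b^2/(1-b)&b\\ b/(1-b)&0\end{pmatrix}$$

has nonnegative entries. Consequently every $K_j$ is *convex* and *upward closed* in the coordinatewise order.

**Lemma 4.1** *The initial state $z_0=(\gamma,\gamma)$ lies in $K_{T-1}$ if and only if $c\ge\rho_T$.*

*Proof.* Let $n=T-1$ and $b_1,\dots,b_n\in(0,1)$. Choose $0<x_0<\dots<x_n$ with $b_t=x_{t-1}/x_t$. In this proof, let $(u_t,v_t)=G_{b_t}(u_{t-1},v_{t-1})$ for all $t$. By (6),

$$x_t(v_t-u_t)=cx_{t-1}-x_{t-1}(v_{t-1}-u_{t-1}),$$

so $x_t(v_t-u_t)=ce_t$. Also $(1-b_t)x_tv_t=\gamma x_t+x_{t-1}u_{t-1}$. Together these give

$$P_tx_tu_t=P_{t-1}x_{t-1}u_{t-1}+\gamma P_{t-1}x_t-cP_te_t .$$

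Summing over $t$, we find $P_nx_nu_n=cD(x)-N(x)$. Hence $c\ge\rho_T$ if and only if $u_n\ge0$ for all $(b_t)\in(0,1)^n$. By continuity, this is equivalent to the same condition on $[0,1)^n$. Since $G_0(z_0)=z_0$, that condition also covers all shorter sequences of maps. □

In particular, $\rho_T$ is nondecreasing in $T$, so $\rho_\infty=\lim\rho_T$. We next bound these numbers. The upper bound will also be needed in the analysis of the algorithm.

**Proposition 4.2** *We have $\rho_2=\frac{1+\sqrt2}2$, $\rho_3\ge\frac{625}{517}>1.2088$, and*

$$1.2134<\frac{7520}{6197}\le\rho_\infty\le\frac{800}{659}<1.2140 .$$

*Proof.* For $x=(1,a)$ we have $N/D=(a^2+a)/(a^2+1)$, whose maximum is $(1+\sqrt2)/2$. For $x=(1,9,20)$ we have $N=250/9$ and $D=1034/45$, so $N/D=625/517$.

*Upper bound on $\rho_\infty$.* All decimals in this part are exact. Let $c=800/659$, so that $g:=\gamma/c=0.17625$. Put

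$$\ell(y)=0.22+0.75y,\qquad W(y)=2g-y+y\,\ell(y)=0.3525-0.78y+0.75y^2>0 .$$

We claim that for $\varepsilon,y\ge0$ with $\varepsilon+y<1$,

$$W(\varepsilon)\ge\ell(y)(1-\varepsilon-y)\qquad\text{and}\qquad yW(\varepsilon)\ge(y-g)(1-\varepsilon-y). \tag{7}$$

In the first inequality, the difference of the two sides is

$$0.1325-0.56\varepsilon-0.53y+0.75(\varepsilon^2+\varepsilon y+y^2).$$

The minimum of this convex quadratic over $\mathbb R^2$ is $0.1325-0.2977/2.25>0$.

The second inequality is clear for $y\le g$. For $y>g$, the difference of its sides is

$$0.75y\,\varepsilon^2-(g-0.22y)\,\varepsilon+y^2-(1-g)y+g .$$

As a quadratic in $\varepsilon$, this has a positive leading coefficient, and the negative of its discriminant is

$$\begin{aligned}&3y^3-2.51965y^2+0.6063y-0.0310640625\\ &\qquad=(y-0.385)^2(3y-0.20965)+0.0001945y+0.00001130875>0.\end{aligned}$$

This proves (7).

Describe a state by $\varepsilon=(v-u)/c$ and $r=(u+\gamma)/c$. If $0\le\varepsilon<1$, then $G_b$ maps $(\varepsilon,r)$ to $(y,r')$, where

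$$y=b(1-\varepsilon)\in[0,1-\varepsilon),\qquad r'=2g-y+\frac{y\,r}{1-\varepsilon-y}.$$

By (7), the inequality $r\ge W(\varepsilon)$ implies both $r'\ge W(y)$ and $r'\ge g$. The initial state has $\varepsilon=0$ and $r=2g=W(0)$. So every state reachable from $z_0$ by maps $G_b$ has $r\ge g$, that is, $u\ge0$. Lemma 4.1 gives $\rho_T\le c$ for all $T$.

*Lower bound on $\rho_\infty$.* Let $c=\rho_\infty$. By Lemma 4.1, all states reachable from $z_0$ by maps $G_b$ have $u\ge0$, and so do their limits. In the coordinates $d=v-u$ and $u$, the map $G_b$ reads

$$d'=b(c-d),\qquad u'=\frac{\gamma+bu}{1-b}-d'.$$

The iterates of $G_{1/3}$ converge to $d=c/4$, $u=3\gamma-c/2$. Applying $G_{1/4}$ to this limit gives $d=3c/16$, $u=7\gamma/3-17c/48$. Applying $G_{7/15}$ next gives $d=91c/240$ and

$$u=\frac{47}{12}\gamma-\frac{441}{640}c .$$

As $u\ge0$, we get $\gamma/c\ge1323/7520$, and hence $c\ge7520/6197$. □

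It remains to show that the steps with $q_t=1-q_{t-1}$ give the adversary no additional power. For the next two lemmas, fix $T\ge2$, put $n=T-1$, and assume $\rho_T\le c\le1.214$. Then $1/5<\gamma\le0.214$ and $z_0\in K_n$.

**Lemma 4.3** *Let $h=(1-2\gamma)/(1-\gamma)$. Then $(0,c-h)\in K_{n-1}$.*

*Proof.* The point lies in $K_0$, so we may assume $n\ge2$. We compare it with

$$z^*=(u^*,v^*)=G_{1/3}(z_0)=(2\gamma-c/3,\ 2\gamma)\in K_{n-1}.$$

This state satisfies $c+u^*-v^*=2c/3$ and $\gamma+u^*=(8\gamma-1)/3$. We have

$$h\le\frac34\le\frac{2c}3\qquad\text{and}\qquad(8\gamma-1)h\le2\gamma c. \tag{8}$$

Indeed, the last inequality is equivalent to $2\gamma^3\le(1-4\gamma)^2$. This holds for $\gamma=0.214$, and by monotonicity for all smaller positive $\gamma$.

Given $b\in[0,1)$, let $\beta=3hb/(2c)$. By (8), we have $\beta\le b$ and $\beta(\gamma+u^*)\le b\gamma$. By (6), the second coordinate of $G_\beta(z^*)$ is therefore at most that of $G_b(0,c-h)$. In both states the first coordinate equals the second minus $bh$. Thus $G_b(0,c-h)\ge G_\beta(z^*)\in K_{n-2}$. The claim follows because $K_{n-2}$ is upward closed. □

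The invariant below controls both the current state and the state $\hat z_t$ that would result from repeating the current customer.

**Lemma 4.4** *On every instance with $T$ periods, the numbers computed by RSLACK$_c$ satisfy, for $0\le t\le n$,*

1. *$\gamma\le q_t\le1-\gamma$, $\;q_t\le v_t$ and $\;0\le v_t-u_t\le c$;*
2. *$z_t\in K_{n-t}$;*
3. *$\hat z_t:=(v_t-q_t,\ c+u_t-q_t)\in K_{n-1}$.*

*Proof.* For $t=0$, parts 1 and 2 are clear. Part 3 follows from Lemma 4.3, since $\hat z_0=(0,c)\ge(0,c-h)$.

Let $1\le t\le n$, assume the claims for $t-1$, and write $u,v,q,b$ for $u_{t-1},v_{t-1},q_{t-1},b_t$. Since $u\ge0$, both terms in the definition of $q_t$ are at least $\gamma$. Also $q_t\le1-q\le1-\gamma$. The inequality $(1-b)q_t\le\gamma+bu$ says that $q_t\le v_t$. Finally, $v_t-u_t=b(c+u-v)\in[0,c]$. This proves part 1.

The two terms defining $q_t$ are equal at

$$b^*=\frac{1-q-\gamma}{1-q+u}\in[0,1).$$

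*Case 1: $b\le b^*$.* Here $z_t=G_b(z_{t-1})\in K_{n-t}$ and $q_t=v_t$, so $\hat z_t=(0,\ c-b(c+u-v))$. Using $v\ge q\ge\gamma$ and $u\ge0$, we get

$$b(c+u-v)\le b^*(1+u)\le\frac{(1-2\gamma)(1+u)}{1-\gamma+u}\le h .$$

Lemma 4.3 gives $\hat z_t\in K_{n-1}$.

*Case 2: $b\ge b^*$.* Here $q_t=1-q$, and the update becomes

$$z_t=(1-b)z_0+b\,\hat z_{t-1}.$$

By convexity, $z_t\in K_{n-1}\subseteq K_{n-t}$. For fixed $u,v,q$, the point $\hat z_t$ is an affine function of $b\in[b^*,1]$. At $b=b^*$ it lies in $K_{n-1}$ by Case 1. At $b=1$ it equals $(\gamma+u,\gamma+v)\ge z_0$, so it again lies in $K_{n-1}$. Convexity gives part 3 on the whole interval. □

**Theorem 4.5** *Let $T\ge2$ and $\rho_T\le c\le1.214$. Then RSLACK$_c$ is $c$-competitive for DMPRP($\mathbb R^+$) with at most $T$ periods. Consequently, on both $\mathbb R^+$ and $\mathbb R$, the optimal randomized competitive ratio is $\rho_T$ for $T$ periods and $\rho_\infty$ if the number of periods is unbounded.*

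*Proof.* Since $\rho_T$ is nondecreasing, it suffices to treat instances with exactly $T$ periods. By Lemma 4.4 the algorithm is well defined, and by induction each period $t\le n$ is active with probability $q_t$.

If a period $t$ with $1\le t\le n$ is active, then period $t-1$ is not, so $x_{t-1}$ and $x_t$ are served together. The customers $x_{T-1}$ and $x_T$ are served together with probability $q_T:=1-q_n$. By (1), the expected cost is at most $E_T$, where

$$E_t=\sum_{i=0}^tx_i-\sum_{i=1}^tq_iw_i .$$

Every solution groups the customers into singletons and consecutive pairs, and every such grouping can be served. Thus $\mathrm{OPT}(\sigma)=F_T$, where $F_{-1}=0$, $F_0=x_0$ and

$$F_t=\min\{F_{t-1}+x_t,\ F_{t-2}+x_{t-1}+x_t-w_t\}.$$

Define the slacks $U_t=cF_t-E_t$ and $V_t=c(F_{t-1}+x_t)-E_t$. Then $U_0=V_0=\gamma x_0$, and for $1\le t\le T$,

$$\begin{aligned}U_t&=\gamma x_t+q_tw_t+\min\{U_{t-1},\ V_{t-1}-cw_t\},\\ V_t&=\gamma x_t+q_tw_t+U_{t-1}.\end{aligned}$$

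We show by induction that $U_t\ge u_tx_t$ and $V_t\ge v_tx_t$ for $t\le n$. This holds for $t=0$. Suppose it holds for $t-1$, where $1\le t\le T$. Lemma 4.4 gives $u_{t-1},v_{t-1}\ge0$ and $u_{t-1}\ge v_{t-1}-c$. As $x_{t-1}\ge w_t$, we obtain

$$U_t\ge\gamma x_t+w_t(q_t+v_{t-1}-c),\qquad V_t\ge\gamma x_t+w_t(q_t+u_{t-1}). \tag{9}$$

For $t\le n$ we have $w_t=b_tx_t$, so the right-hand sides equal $u_tx_t$ and $v_tx_t$. This completes the induction. For $t=T$, inequality (9) yields

$$U_T\ge\gamma(x_T-w_T)+w_T(v_n-q_n)\ge0 .$$

Hence $E_T\le c\,\mathrm{OPT}(\sigma)$.

By Proposition 4.2, both $c=\rho_T$ and $c=\rho_\infty$ are admissible. Theorem 3.1 gives the matching lower bounds, and Section 2.2 extends the result to $\mathbb R$. □

**Remark** One need not evaluate a supremum to use the algorithm. With $c=800/659$ it is $c$-competitive for all horizons, which is within $0.0005$ of $\rho_\infty$.

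### 4.2 Randomized algorithms for the Euclidean plane

To match Theorem 3.3, it is enough to alternate between active and inactive periods.

> **Algorithm RALTERNATE**
>
> Toss one fair coin. Depending on the outcome, declare either all odd periods or all even periods active.

For $T=2$ this is essentially the algorithm of [8, Theorem 4.5]. Averaging an odd and an even schedule is a standard device. It is used, for example, for offline joint replenishment with time windows of equal length [4].

**Theorem 4.6** *RALTERNATE is $3/2$-competitive in every metric space and for every number of periods. In the Euclidean plane it is optimal for every $T\ge2$.*

*Proof.* Let $O_t$ be the length of the tour in period $t$ of an optimal solution, and put $O_0=O_{T+1}=0$. That solution serves $X_{t-1}\cup X_t$ within periods $t-1$, $t$ and $t+1$. By monotonicity and subadditivity,

$$L(X_{t-1}\cup X_t)\le O_{t-1}+O_t+O_{t+1}\qquad(1\le t\le T).$$

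Moreover, $L(X_0)\le O_1$ and $L(X_T)\le O_T$.

Each period $t$ is active for exactly one outcome of the coin, and then it costs $L(X_{t-1}\cup X_t)$. When inactive, period 1 costs $L(X_0)$, period $T$ costs $L(X_T)$, and every other period costs nothing. Hence

$$\begin{aligned}2\,\mathbb E[\mathrm{RALTERNATE}(\sigma)]&=L(X_0)+L(X_T)+\sum_{t=1}^TL(X_{t-1}\cup X_t)\\ &\le O_1+O_T+\big(3\,\mathrm{OPT}(\sigma)-O_1-O_T\big)=3\,\mathrm{OPT}(\sigma).\end{aligned}$$

Optimality in the plane follows from Theorem 3.3. □

## 5 Conclusion

We have determined the optimal randomized competitive ratio of the DMPRP against the oblivious adversary for every horizon, on the real line and in the Euclidean plane. On the line it is the number $\rho_T$ from (2), which starts at $(1+\sqrt2)/2$ and tends to a limit between 1.2134 and 1.2140. In the plane it is 3/2 throughout, and splitting does not improve it.

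We have no closed form for $\rho_T$ with $T\ge3$ or for $\rho_\infty$. It would also be interesting to find the optimal ratios for tree metrics, and for customers who may be postponed by a fixed number of periods greater than one.
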